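\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\Fc}{\mathcal F}
\newcommand{\V}{\mathbb V}
\newcommand{\Pc}{\mathcal P}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Limits of locality-based coded computation for linear spaces of functions with many stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computation protects a distributed computation against straggling workers. The locality-based model of Rudow, Rashmi, and Guruswami derives such protection from the locality of a code. In its main example, a degree $d$ polynomial is evaluated at $k$ inputs, despite $s$ stragglers, by $s+R$ workers, where $R=(k-1)d+1$. Each straggler thus costs a single worker. We ask how much larger a function class with this property can be.

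We consider linear spaces of scalar functions on a domain of $n$ points, with $k$ and $R$ fixed and with arbitrary encoders and decoders. Over every finite field, the dimension of such a class is $O(n^{1/k+\epsilon})$ once $s$ exceeds a constant depending on $R$ and $\epsilon$. Over prime fields, and for $k\ge2$, the dimension is bounded independently of $n$ once $s$ is a large enough multiple of $n^{1/k}$. We then consider smooth schemes, which include Lagrange coded computing. For smooth schemes over prime fields with $R=(k-1)d+1$, a polylogarithmic number of stragglers forces dimension $O(\log^d n)$. On the domain $\F_p^m$, with $d\ge2$, $s=p^{1-o(1)}$, and $m=p^{o(1)}$ tending to infinity, the bound becomes $(1+o(1))\binom{m+d}{d}$. \textit{In this regime, Reed-Muller codes are optimal up to a factor $1+o(1)$.} The proofs use the polynomial method to replace a many-query recovery scheme by a one-query scheme over a slightly larger alphabet.
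\end{abstract}

\section{Introduction}

A computation that is spread over many workers can be held up by a few slow ones, called stragglers. Replication evaluates a function at $k$ inputs in the presence of $s$ stragglers with $k(s+1)$ workers, so every straggler costs $k$ workers. For polynomials of degree $d$ over a large field, Lagrange coded computing \cite{lcc} needs only $(k-1)d+s+1$ workers, so every straggler costs one.

Rudow, Rashmi, and Guruswami \cite{rrg} explained this saving through the locality of codes. They associate a code with any function class and show that the required number of workers equals a parameter of that code, its \textit{computational locality} $L_{k,s}$. The bound for polynomials then comes from local recovery of Reed-Muller codes along curves. This suggests reaching richer function classes by changing the code. There is reason to expect a gain, because matching vector codes are locally decodable with constantly many queries and have superpolynomially larger dimension than Reed-Muller codes of the same length and locality \cite{yekhanin,efremenko}.

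In this paper, we bound the possible gain. Let $\Fc$ be a linear space of functions from a set of $n$ points to a finite field. The functions themselves may be arbitrarily nonlinear. Suppose that $s+R$ workers suffice for $k$ inputs, where $k$ and $R$ are constants. We make two contributions.

First, we bound the dimension of $\Fc$ with no assumption on the scheme (Theorems~\ref{thm:exponent} and~\ref{thm:bounded}). Over every finite field, $\dim\Fc=O(n^{1/k+\epsilon})$ once $s$ is a large enough constant. Over prime fields, the factor $n^\epsilon$ improves to $O(\log^{R-1}n)$ once $s\ge C\log^{R-1}n$. Here and below, $C$ is a sufficiently large constant. \textit{The exponent $1/k$ does not deteriorate as $R$ grows}, whereas the exponents in the known bounds for $R$-query locally decodable codes tend to $1$. These two bounds also hold when the inputs are confined to a subset of the domain, and in that form the exponent is optimal for $R\ge k$. When every point may be an input, we obtain more: over prime fields, if $k\ge2$ and $s\ge Cn^{1/k}$, then $\dim\Fc$ is bounded in terms of $k$ and $R$ alone.

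Second, we obtain matching bounds for \textit{smooth} schemes over prime fields (Theorem~\ref{thm:private} and Corollary~\ref{cor:smooth}). In a smooth scheme, any $k-1$ queries reveal nothing about the first input when the other inputs are random. The curve scheme of \cite{lcc,rrg} is an example. If a smooth scheme uses even one worker fewer than the curve scheme uses for degree $d+1$, and $s$ exceeds a suitable power of $\log n$, then $\dim\Fc=O(\log^d n)$. If it uses as many workers as the curve scheme for degree $d\ge2$, we recover the leading constant of the Reed-Muller dimension when $s$ is superpolylogarithmic and subpolynomial in $n$. The same theorem gives the lower bound $\exp(\Omega(K^{1/(R-1)}))$ on the length $n$ of a linear code of dimension $K$ over a prime field, whenever each message symbol can be recovered from any $R$ out of $C\log^{R-1}n$ individually uniform queries. We show that this last statement fails if the total number of queries is any constant.

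Both contributions rest on one construction. We attach a subspace of small dimension to every code symbol. We then prove that, in any recovery group with many stragglers, the subspace of almost every query already contains the inputs. Simple counting arguments finish the proofs.

\section{Background and Related Works}

We use the model of \cite{rrg}, specialized to linear spaces of functions.

\textbf{Setting:} Let $\F$ be a finite field of characteristic $p$, let $\V$ be a set of $n\ge2$ points, and let $\Fc$ be a nonzero $\F$-linear space of functions $\V\to\F$. A master holds inputs $X_1,\ldots,X_k\in\V$, not necessarily distinct. It chooses queries $Y_1,\ldots,Y_w\in\V$ as an arbitrary function of the inputs, with repetitions allowed. Worker $i$ returns $f(Y_i)$, where $f\in\Fc$ is unknown to the master. Any $w-s$ answers must determine $f(X_1),\ldots,f(X_k)$. We call $R=w-s$ the \textit{recovery threshold}.

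\begin{definition}[Computational locality]
For $A\subseteq\V$, the \textbf{computational locality} $L_{k,s}(\Fc;A)$ is the least number of workers that suffices for all inputs in $A^k$. We write $K_A$ for the dimension of the restriction of $\Fc$ to $A$.
\end{definition}

For $k\le n$, the parameter $L_{k,s}(\Fc)$ of \cite{rrg} is the case $A=\V$, where $K_A=\dim\Fc$. A smaller set $A$ models a designer who extends the functions to extra points used only as queries. Cartesian powers of $\Fc$ have the same computational locality as $\Fc$. We use no algebraic structure on $\V$. Logarithms are to base $2$.

\subsection{Related Works}

The converse in \cite{lcc} concerns polynomials under linear encodings that ignore the inputs, and \cite{rrg} circumvents it by adapting to the inputs. Recovery of several Reed-Muller symbols at once is also studied in \cite{cxy}. These works fix the function class. We know of no earlier work that bounds the dimension of a general class in terms of $L_{k,s}$.

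The closest lower bounds concern locally decodable codes \cite{kt}. Two queries force exponential length \cite{gkst,kdw}, as do three queries for linear locally correctable codes over small fields \cite{km}. For $R\ge3$ queries and small alphabets, the best general bound that we know on the dimension is $n^{1-2/R}$ up to logarithmic factors \cite{kdw,agkm,bhkl,jm}. Exponential lower bounds on the length are false in that generality \cite{efremenko}; see \cite{gr,psm} for recent constructions. Our bounds use the additional requirement that \textit{any} $R$ out of many answers suffice. Beimel and Stahl \cite{bs} studied this requirement for private information retrieval. Their generic transformation achieves it by lengthening the answers, which the present model does not permit.

We borrow several ideas. Bompiani, and later Pirio and Tr\'epreau \cite{pt}, bounded the span of a complex variety that contains a low degree curve through any few general points; see \cite[Sec.~1]{pr}. They cover the curves by osculating spaces, and the count in Theorem~\ref{thm:private} follows theirs. In our setting there is no given variety, the queries need not lie on a low degree curve, and the inputs are only known to lie in the span of the queries. The minimal polynomial argument in Lemma~\ref{lem:order} comes from the solution of the joints problem \cite{gk,kss,quilodran}. The polynomial method has also been applied to sets with many rich lines \cite{dg,hs}. Lemma~\ref{lem:descent} is a standard use of B\'ezout's theorem, and Lemma~\ref{lem:generic} is a classical Wronskian argument (compare \cite{sv}).

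\subsection{The Reed-Muller Benchmark}
\label{sec:rm}

Let $\Fc$ consist of the polynomials of degree at most $d<q$ on $\F_q^m$. Then $n=q^m$ and $\dim\Fc=\binom{m+d}{d}$. The \textbf{curve scheme} of \cite{lcc,rrg} fixes distinct $\beta_1,\ldots,\beta_k\in\F_q$ and takes the curve $\gamma$ of degree at most $k-1$ with $\gamma(\beta_l)=X_l$ for all $l$. It queries $\gamma$ at $w$ distinct field elements. Interpolating $f\circ\gamma$ gives $R=(k-1)d+1$.

\begin{definition}[Smooth scheme]
A scheme for $k\ge2$ inputs is \textbf{smooth} if, for independent uniform $X_2,\ldots,X_k\in\V$, the joint distribution of any $k-1$ queries does not depend on $X_1$.
\end{definition}

The curve scheme is smooth when the $w$ field elements differ from $\beta_1$, since any $k-1$ queries are then independent and uniform.

\section{Osculating Spaces of Code Symbols}

In this section, we construct the subspaces attached to the code symbols. We first bound their dimension. We then find a variety through many queries of a recovery group, study its general point, and transfer the conclusion to an actual query. Throughout, $R\ge2$ and $a=R-1$.

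\subsection{Preliminaries}

Fix a basis $f_1,\ldots,f_K$ of $\Fc$. The \textit{column} of $v\in\V$ is $g(v)=(f_1(v),\ldots,f_K(v))$. The values at a set of points determine the value at $v$ exactly when $g(v)$ lies in the span of their columns. Indeed, if it does not, then some $f\in\Fc$ vanishes on the set but not at $v$, and no decoder can distinguish $f$ from $0$. This condition is unaffected by field extension, so we take all spans over the algebraic closure $\Fb$.

\begin{definition}[Recovery group]
Let $Q\neq0$ be the span of the columns of some inputs. A list $Y_1,\ldots,Y_w$ with $w\ge R$ is an \textbf{$R$-group} for $Q$ if the columns at any $R$ positions span a space containing $Q$. The \textbf{span} of the group is the span $E$ of all its columns.
\end{definition}

An $R$-group has at most $a$ zero columns. Moreover,
\begin{equation}
\label{eq:span}
\dim E\le R,
\end{equation}
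because the spans of the $R$-subsets of $R+1$ independent vectors intersect in $0$.

Choose a linear form $\lambda$ on $\Fb^K$ that vanishes on no nonzero column, and let $H=\{\lambda=1\}$. Scale each nonzero column into $H$, and let $\Pc\subseteq H$ be the set of these \textit{normalized columns}. Then $|\Pc|\le n$. Polynomials and ideals below belong to the coordinate ring $\Fb[H]$, and $\mm_z$ is the ideal of the point $z$. For a variety $Z\subseteq H$, we write $I(Z)$ for its ideal and $\langle Z\rangle\subseteq\Fb^K$ for its linear span.

\begin{definition}[Osculating space]
For an ideal $\mathfrak a\subseteq\mm_z$ and $t\ge0$, the \textbf{osculating space} $\Osc^t_z(\mathfrak a)\subseteq\Fb^K$ is the common kernel of the linear forms $\ell$ with $\ell|_H\in\mathfrak a+\mm_z^{t+1}$.
\end{definition}

This space contains $z$, and it can only grow when $\mathfrak a$ shrinks. If $u_1,\ldots,u_K$ are the coordinate functions, then linear duality gives
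\begin{equation}
\label{eq:dual}
\Osc^t_z(\mathfrak a)=\bigl\{(\varphi(u_1),\ldots,\varphi(u_K)) \bigm| \varphi\text{ is a linear functional on }\Fb[H]/(\mathfrak a+\mm_z^{t+1})\bigr\}.
\end{equation}

We use B\'ezout's theorem \cite{fulton} in the following form. Let $Z$ be an irreducible affine variety of dimension $\nu$, and let $P$ be a polynomial of degree at most $D$ that does not vanish identically on $Z$. Then the components of $Z\cap\{P=0\}$ have dimension $\nu-1$, and their degrees sum to at most $D\deg Z$. Also, $P|_Z$ vanishes to order at most $D\deg Z$ at each nonsingular point of $Z$.

For an integer $j\ge1$, let $M_j$ be the largest integer $M$ with $\binom{M+j}{j}\le n$. We will need
\begin{equation}
\label{eq:M}
M_j\le jn^{1/j},\qquad M_j\le\log n\ \text{ if }j\ge\log n,\qquad M_j\le\frac{\log n}{\log(j/\log n)}\ \text{ if }j>\log n .
\end{equation}
To see this, let $M=M_j\ge1$. Then $(1+M/j)^j\le n$ and $(1+j/M)^M\le n$. The first inequality gives the first bound, and it gives $M\le j$ if $j\ge\log n$. The second inequality then gives $2^M\le n$, and hence also $(j/\log n)^M\le n$.

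\subsection{A Small Subspace for Every Code Symbol}

Given $j\ge1$ and an ordering of $\Pc$, let $\mathfrak a^j_z$ be the ideal generated by the polynomials of degree at most $j$ that vanish at $z$ and at all later points of $\Pc$. Set
\[
U^{j,t}(z)=\Osc^t_z(\mathfrak a^j_z).
\]

\begin{lemma}
\label{lem:order}
For every $j\ge1$ there is an ordering of $\Pc$ such that, for all $z\in\Pc$ and $t\ge0$,
\[
\dim U^{j,t}(z)\le\binom{M_j+t}{t}\le(1+M_j)^t .
\]
\end{lemma}

\begin{IEEEproof}
Let $M=M_j$ and let $S\subseteq\Pc$ be nonempty. For $z\in S$, let $\Theta_z$ be the space of directions in $H$ annihilated by the differentials at $z$ of all polynomials of degree at most $j$ that vanish on $S$. We claim that $\dim\Theta_z\le M$ for some $z\in S$.

Suppose not. Since $\Fb$ is infinite, some linear map $\pi:\Fb^K\to\Fb^{M+1}$ is surjective on every $\Theta_z$. Let $P$ be a nonzero polynomial of least degree that vanishes on $\pi(S)$. It is not constant, and $\deg P\le j$ because $\binom{M+1+j}{j}>n$. The differential of $P\circ\pi$ at each $z\in S$ annihilates $\Theta_z$, so all partial derivatives of $P$ vanish on $\pi(S)$. By minimality, they are the zero polynomial. Hence $P$ is the $p$th power of a polynomial, which again contradicts minimality.

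Starting from $S=\Pc$, repeatedly remove a point provided by the claim, and order the points as they are removed. Then $\mm_z/(\mathfrak a^j_z+\mm_z^2)$ has dimension at most $M$ for every $z$. Therefore $\Fb[H]/(\mathfrak a^j_z+\mm_z^{t+1})$ is spanned by the monomials of degree at most $t$ in $M$ elements. The bound follows from \eqref{eq:dual}.
\end{IEEEproof}

Fix such an ordering for each $j$. For $v\in\V$, let $U^{j,t}(v)$ be the subspace of its normalized column, or $0$ if $g(v)=0$. These subspaces depend neither on the scheme nor on the inputs.

\subsection{Varieties Through the Queries}

By \eqref{eq:span}, the normalized columns of an $R$-group lie in an affine space of dimension at most $a$. We first show that every large set in such a space is dense, as far as low degree polynomials can tell, in a variety of positive dimension.

\begin{lemma}
\label{lem:descent}
Let $D_1,\ldots,D_a$ be positive integers. Let $S$ be a finite subset of an affine space $G$ of dimension at most $a$, with $|S|>D_1\cdots D_a$. Then there is an irreducible variety $Z\subseteq G$ of some dimension $\nu\ge1$ such that $\deg Z\le D_{\nu+1}\cdots D_a$, $|S\cap Z|>D_1$, and every polynomial of degree at most $D_\nu$ that vanishes on $S\cap Z$ vanishes on $Z$.
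\end{lemma}

\begin{IEEEproof}
Call an irreducible variety $Z\subseteq G$ of dimension $\nu$ \textit{heavy} if $\deg Z\le D_{\nu+1}\cdots D_a$ and $|S\cap Z|>D_1\cdots D_\nu\deg Z$. The space $G$ is heavy and no point is heavy. Take a heavy $Z$ of least dimension. Suppose that a polynomial $P$ of degree at most $D_\nu$ vanishes on $S\cap Z$ but not on $Z$. The components of $Z\cap\{P=0\}$ cover $S\cap Z$, have dimension $\nu-1$, and have total degree at most $D_\nu\deg Z$. One of them is therefore heavy, a contradiction.
\end{IEEEproof}

Next we describe how the osculating spaces grow at a general point of a variety.

\begin{lemma}
\label{lem:generic}
Let $Z\subseteq H$ be irreducible of dimension $\nu\ge1$, and let $W\subseteq\Fb^K$ be a subspace. For all $z$ in a dense open subset of $Z$, the spaces $O^t=\Osc^t_z(I(Z))$ satisfy the following.
\begin{enumerate}
\item[(a)] If $t\ge\deg Z$, then $O^t=\langle Z\rangle$.
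\item[(b)] If $p>\deg Z$ and $t\ge0$, then $\langle Z\rangle\subseteq W+O^t$ or $\dim(W+O^t)\ge\dim W+t+1$.
\item[(c)] If $p>\deg Z$ and $t\ge1$, then $O^t=\langle Z\rangle$ or $\dim O^t\ge t+\nu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We always have $O^t\subseteq\langle Z\rangle$. By B\'ezout's theorem, a linear form that vanishes to order greater than $\deg Z$ at a nonsingular point of $Z$ vanishes on $Z$. This proves (a), so for the other parts we may assume $t\le\deg Z<p$.

Choose $\nu$ functions that are local coordinates on a dense open subset of $Z$, and let $\partial_1,\ldots,\partial_\nu$ be the corresponding derivations of the function field $\Fb(Z)$. On this subset, $O^i$ is spanned by the Taylor coefficients of $u=(u_1,\ldots,u_K)$ of order at most $i$. For $i<p$, these are the vectors $\partial^\alpha u(z)/\alpha!$ with $|\alpha|\le i$.

For $i\ge-1$, let $N_i$ be the span over $\Fb(Z)$ of $W$ and of all $\partial^\alpha u$ with $|\alpha|\le i$. After shrinking the open set, $\dim(W+O^i)=\dim N_i$ for $0\le i\le\deg Z$. Suppose that $N_i=N_{i-1}$ for some $0\le i\le t$. Then $N_{i-1}$ contains $u$ and is closed under the derivations, so the chain is constant from there on. In particular $N_t=N_{\deg Z}$, and (a) gives $W+O^t=W+\langle Z\rangle$. Otherwise all $t+1$ inclusions in $N_{-1}\subseteq\cdots\subseteq N_t$ are strict. This proves (b). For (c), apply the same argument with $W=0$ and note that then $\dim N_1=\nu+1$.
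\end{IEEEproof}

\subsection{From a General Point to a Query}

The open set in Lemma~\ref{lem:generic} might miss every query. The next lemma shows that the exceptional points that matter lie on a hypersurface whose degree is proportional to $j$ and independent of $K$, $n$, and $\deg Z$.

\begin{definition}[Useful subspace]
Fix a subspace $Q$. A subspace $O$ is \textbf{$(W,r)$-useful} if $Q\subseteq W+O$ or $\dim(W+O)\ge\dim W+r$.
\end{definition}

Every subspace that contains a useful subspace is useful.

\begin{lemma}
\label{lem:transfer}
Let $E\subseteq\Fb^K$ be a subspace of dimension at most $R$, let $Z\subseteq E\cap H$ be irreducible, and let $S\subseteq\Pc\cap Z$. Suppose that every polynomial of degree at most $4j\binom{a+t}{t}$ that vanishes on $S$ vanishes on $Z$. If $\Osc^t_z(I(Z))$ is $(W,r)$-useful for all $z$ in a dense open subset of $Z$, then $E\cap U^{j,t}(z)$ is $(W,r)$-useful for some $z\in S$.
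\end{lemma}

\begin{IEEEproof}
Let $\mathfrak b$ be the ideal generated by the polynomials of degree at most $j$ that vanish on $Z$. For $z\in Z$, put $O_z=\Osc^t_z(\mathfrak b)$. The ideal $\mathfrak b$ lies in $I(Z)$ and contains the linear equations of $E$, so
\begin{equation}
\label{eq:sandwich}
\Osc^t_z(I(Z))\subseteq O_z\subseteq E .
\end{equation}
We may therefore compute \eqref{eq:dual} in affine coordinates $y$ on $E\cap H$, of which there are at most $a$.

A functional $\varphi$ on $\Fb[y]/\mm_z^{t+1}$ is described by the vector $c$ of its values on the monomials $(y-z)^\alpha$ with $|\alpha|\le t$. This vector has at most $N=\binom{a+t}{t}$ entries. The functional annihilates $\mathfrak b$ exactly when it annihilates $(y-z)^\beta P$ for all $|\beta|\le t$ and all $P$ in a fixed finite set of generators of degree at most $j$. The Taylor coefficients of such a $P$ at $z$ are polynomials in $z$ of degree at most $j$. Thus the condition reads $\Gamma(z)c=0$, for a matrix $\Gamma$ with entries of degree at most $j$. Likewise $(\varphi(u_1),\ldots,\varphi(u_K))=\Psi(z)c$, for a matrix $\Psi$ with entries of degree at most $1$. Hence $O_z=\Psi(z)\ker\Gamma(z)$. For any subspace $W'$ with quotient map $\pi_{W'}$, it follows that
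\[
\dim(W'+O_z)=\dim W'+\rank\begin{bmatrix}\Gamma(z)\\ \pi_{W'}\Psi(z)\end{bmatrix}-\rank\Gamma(z).
\]
Taking $W'=W$ and $W'=W+Q$, we see that the usefulness of $O_z$ depends only on the ranks of three matrices, each with at most $N$ columns.

For each of the three matrices, choose a minor of largest size that does not vanish identically on $Z$ (the empty minor is $1$). Their product $\Phi$ has degree at most $3jN$, and it does not vanish identically on $Z$ because $Z$ is irreducible. All three ranks are constant on $Z\cap\{\Phi\ne0\}$. By the hypothesis and \eqref{eq:sandwich}, $O_z$ is useful at some point of this set, and hence at all of them.

By the assumption on $S$, the polynomial $\Phi$ is nonzero somewhere on $S$. Let $z$ be the first such point in the ordering for $j$. Let $P$ have degree at most $j$ and vanish at $z$ and at all later points of $\Pc$. Then $P\Phi$ vanishes on $S$ and has degree at most $4jN$, so it vanishes on $Z$. By irreducibility, $P$ vanishes on $Z$. Thus $\mathfrak a^j_z\subseteq\mathfrak b$, and so $O_z\subseteq E\cap U^{j,t}(z)$.
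\end{IEEEproof}

\subsection{Almost Every Query Covers the Inputs}

We now combine the lemmas. The first result holds in every characteristic.

\begin{theorem}[Covering over any finite field]
\label{thm:anyfield}
For every $R\ge2$ and $\epsilon>0$ there is a constant $C=C(R,\epsilon)$ with the following property. For every $\Fc$ there are subspaces $U(v)$, $v\in\V$, of dimension at most $Cn^\epsilon$ such that every $R$-group $Y_1,\ldots,Y_w$ for any $Q$ satisfies $Q\subseteq U(Y_i)$ for all but at most $C$ positions $i$.
\end{theorem}

\begin{IEEEproof}
For $\nu=a,a-1,\ldots,1$ in turn, set
\[
t_\nu=D_{\nu+1}\cdots D_a,\qquad j_\nu=\lceil t_\nu/\epsilon\rceil,\qquad D_\nu=4j_\nu\binom{a+t_\nu}{t_\nu},
\]
where $t_a=1$. Let $U(v)=\sum_\nu U^{j_\nu,t_\nu}(v)$. By Lemma~\ref{lem:order} and \eqref{eq:M}, its dimension is at most $\sum_\nu(2j_\nu)^{t_\nu}n^\epsilon$.

Consider an $R$-group with span $E$. Call a position \textit{bad} if the conclusion fails there, and let $S$ be the set of normalized columns at bad positions. A normalized column that occurs at $R$ positions spans $Q$, so it is not in $S$. There are also at most $a$ zero columns. Hence
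\begin{equation}
\label{eq:bad}
\text{the number of bad positions is at most }a(|S|+1).
\end{equation}
Suppose that $|S|>D_1\cdots D_a$. Lemma~\ref{lem:descent} gives a variety $Z\subseteq E\cap H$ of some dimension $\nu$, with $\deg Z\le t_\nu$. Since $|S\cap Z|>D_1\ge R$, we have $Q\subseteq\langle Z\rangle$. By Lemma~\ref{lem:generic}(a) and Lemma~\ref{lem:transfer}, the space $E\cap U^{j_\nu,t_\nu}(z)$ is $(0,R)$-useful for some $z\in S\cap Z$. By \eqref{eq:span}, a $(0,R)$-useful subspace of $E$ contains $Q$. This contradicts $z\in S$. Therefore $|S|\le D_1\cdots D_a$, and \eqref{eq:bad} completes the proof.
\end{IEEEproof}

Over prime fields, osculating spaces of order less than $R$ suffice. Part (b) below is needed only for the leading constant in Theorem~\ref{thm:private}.

\begin{theorem}[Covering over prime fields]
\label{thm:prime}
Let $\F=\F_p$, let $j,h\ge1$ be integers, and let $0\le t\le R-1$. Let $Y_1,\ldots,Y_w$ be an $R$-group for $Q$ with span $E$, and let $W\subseteq E$ be a subspace.
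\begin{enumerate}
\item[(a)] The space $E\cap U^{j,t}(Y_i)$ is $(W,t+1)$-useful for all but at most $4^{R^2}j^{R-1}$ positions $i$. In particular, $Q\subseteq U^{j,R-1}(Y_i)$ for all but at most that many positions.
\item[(b)] If $t\ge2$, the space $E\cap\bigl(U^{j,t}(Y_i)+U^{h,t-1}(Y_i)\bigr)$ is $(0,t+1)$-useful for all but at most $4^{R^2}jh^{R-2}$ positions $i$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $h=j$ in part (a) and $W=0$ in part (b). Let $D_1=4^Rj$, let $D_2=\cdots=D_a=4^Rh$, and let $\Pi=D_1\cdots D_a$. Since $a(\Pi+1)\le4^{R^2}jh^{R-2}$, it suffices to show that at most $a(\Pi+1)$ positions are bad. Define $S$ as in the previous proof. As before, each point of $S$ occurs at no more than $a$ positions, and \eqref{eq:bad} holds.

First let $p>\Pi$, and suppose that $|S|>\Pi$. Lemma~\ref{lem:descent} gives a variety $Z$ of some dimension $\nu$ with $\deg Z<p$ and $Q\subseteq\langle Z\rangle$. Note that $4\binom{a+t}{t}\le4^R$. In part (a), and in part (b) with $\nu=1$, Lemma~\ref{lem:generic}(b) and Lemma~\ref{lem:transfer} show that $E\cap U^{j,t}(z)$ is $(W,t+1)$-useful for some $z\in S$. In part (b) with $\nu\ge2$, Lemma~\ref{lem:generic}(c) at order $t-1$ and Lemma~\ref{lem:transfer} show that $E\cap U^{h,t-1}(z)$ is $(0,t+1)$-useful for some $z\in S$. Each case contradicts $z\in S$, so $|S|\le\Pi$.

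Now let $p\le\Pi$. Take a nonzero input column $x\in Q$, and choose a uniformly random linear form $\ell$ over $\F_p$ with $\ell(x)=1$. It vanishes at no more than $a$ positions of the group. It vanishes with probability at least $1/p$ on each column that is not a nonzero multiple of $x$. Hence at most $ap$ positions carry such columns. The remaining positions share one normalized column, so at most $a$ of them are bad. The total is at most $a(p+1)\le a(\Pi+1)$.

The last sentence of part (a) is the case $W=0$ and $t=R-1$, by \eqref{eq:span}.
\end{IEEEproof}

\section{Dimension Bounds from Computational Locality}

In this section, the scheme is arbitrary. We first prove the bound with exponent $1/k$ and give a scheme that attains this exponent. We then use the fact that, when $A=\V$, queries can themselves serve as inputs.

\subsection{An Exponent Independent of the Recovery Threshold}

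\begin{theorem}
\label{thm:exponent}
Suppose that $L_{k,s}(\Fc;A)\le s+R$, where $R\ge2$.
\begin{enumerate}
\item[(a)] If $s\ge C(R,\epsilon)$, then $K_A\le C(R,\epsilon)\,n^{1/k+\epsilon}$.
\item[(b)] If $\F$ is a prime field and $s\ge4^{R^2}\lceil\log n\rceil^{R-1}$, then $K_A\le n^{1/k}(1+\log n)^{R-1}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Add arbitrary queries so that there are exactly $s+R$. They then form an $R$-group for the span of the input columns, if that span is nonzero. For (a), take the subspaces $U(v)$ of Theorem~\ref{thm:anyfield}. For (b), take $U(v)=U^{j,R-1}(v)$ with $j=\lceil\log n\rceil$ and apply Theorem~\ref{thm:prime}(a). In either case, the columns of any $k$ inputs lie in a single $U(v)$.

Choose $K_A$ points of $A$ with independent columns, and let $\Delta=\max_v\dim U(v)$. Each $U(v)$ contains at most $\Delta$ of these columns. Counting $k$-tuples gives $K_A^k\le n\Delta^k$. In case (b), $\Delta\le(1+\log n)^{R-1}$ by Lemma~\ref{lem:order} and \eqref{eq:M}.
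\end{IEEEproof}

The following \textbf{full batch scheme} shows that the exponent cannot be lowered for any $R\ge k$. Let $\beta_1,\ldots,\beta_{s+k}\in\F$ be distinct, let $A$ be any finite set, and let $\V=A\sqcup(A^k\times\{1,\ldots,s+k\})$. Let $\Fc$ consist of all functions on $A$, extended by $f(X_1,\ldots,X_k,i)=\sum_{l=1}^k\beta_i^{l-1}f(X_l)$.

\textbf{Input}: $X_1,\ldots,X_k\in A$.

\textbf{Evaluation points}: $Y_i=(X_1,\ldots,X_k,i)$ for $1\le i\le s+k$.

\textbf{Decoding}: Solve the Vandermonde system given by any $k$ answers.

Here $L_{k,s}(\Fc;A)\le s+k$ and $K_A=|A|\ge(n/(s+k+1))^{1/k}$. For suitable constant $s$, this matches part (a) up to a factor $O(n^\epsilon)$. For suitable polylogarithmic $s$, it matches part (b) up to a polylogarithmic factor.

\begin{remark}
The full batch scheme sends all $k$ inputs to every worker. By Theorem~\ref{thm:exponent}, for large constant $s$, no linear extension of the class of all functions on $A$ allows substantially shorter queries with $s+R$ workers: $\log n\ge\frac{k}{1+k\epsilon}\log|A|-O(1)$.
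\end{remark}

\subsection{Bounded Dimension}

The dimension $\binom{m+d}{d}$ of a Reed-Muller code does not grow with the field. We now show that this is forced by its computational locality.

\begin{theorem}
\label{thm:bounded}
Let $\F$ be a prime field and let $k,R\ge2$. If $L_{k,s}(\Fc)\le s+R$ for some $s\ge4^{R^2}(2kR)^{R-1}n^{1/k}$, then
\[
\dim\Fc\le\binom{(k+1)(R-1)}{R-1}.
\]
\end{theorem}

\begin{IEEEproof}
Fix a scheme with $w=s+R$ workers. Let $j=\lceil ka\,n^{1/(ka)}\rceil$ and $U(v)=U^{j,a}(v)$. Since $\binom{ka+j}{j}>(j/(ka))^{ka}\ge n$, we have $M_j<ka$, and so $\dim U(v)\le\binom{ka+a}{a}$. Also $4^{R^2}j^a\le s$. By Theorem~\ref{thm:prime}(a), the columns of any $k$ inputs lie in a single $U(v)$. It remains to show that some $U(v)$ is all of $\Fb^K$.

Let $\mu_0$ be the uniform distribution on $\V$. Let $\mu_{i+1}$ be the distribution of the query at a uniformly random position when the $k$ inputs are drawn independently from $\mu_i$. For a subspace $U$, let $\alpha_i(U)$ be the probability under $\mu_i$ that the column lies in $U$.

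Suppose that $U$ is proper. The columns span $\Fb^K$, so $\alpha_0(U)<1$. If some input column lies outside $U$, then at most $a$ query columns lie in $U$. With $\eta=a/w<1/2$, this gives
\[
\alpha_{i+1}(U)\le\eta+(1-\eta)\alpha_i(U)^k\le\phi(\alpha_i(U)),\qquad\text{where }\phi(x)=\eta+(1-\eta)x^2 .
\]
The map $\phi$ is increasing on $[0,1]$, and $\phi(x)-x=(1-x)(\eta-(1-\eta)x)$. Its iterates from any point of $[0,1)$ therefore converge to $\eta/(1-\eta)=a/(s+1)$. Hence $\limsup_i\alpha_i(U)\le a/(s+1)$.

Every $k$-tuple of columns lies in some $U(v)$, so $\sum_v\alpha_i(U(v))^k\ge1$ for all $i$. If every $U(v)$ were proper, we would obtain $n(a/(s+1))^k\ge1$, contrary to the assumption on $s$.
\end{IEEEproof}

\begin{remark}
Fix $m,d\ge1$ and let $p$ be a large prime. On $\F_p^m$, the curve scheme handles $k=m+1$ inputs and $s=p-md-1$ stragglers with $p$ workers. By Theorem~\ref{thm:bounded}, every linear space of functions on $\F_p^m$ that can do the same has dimension at most $\binom{(m+2)md}{md}$, independently of $p$.
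\end{remark}

\section{Optimality of Reed-Muller Codes for Smooth Schemes}

The curve scheme is derived in \cite{rrg} from the recovery of one symbol along a curve of degree $T$, which has threshold $dT+1$. In this section, we ask whether another code could take the place of the Reed-Muller code in that derivation. We then show that the assumption of many stragglers is needed, and we extend the bounds to byzantine workers.

\subsection{Private Local Recovery}

\begin{definition}[Private local recovery]
A \textbf{$T$-private local recovery scheme} on $A$, with $w$ workers and threshold $R\le w$, assigns to each $X\in A$ a random list $Y_1,\ldots,Y_w$ with two properties. First, for every outcome, any $R$ of the values $f(Y_i)$ determine $f(X)$. Second, the joint distribution of any $T$ or fewer queries does not depend on $X$.
\end{definition}

Polynomials of degree at most $d$ on $\F_p^m$ have such a scheme with $R=dT+1$ and any $R\le w<p$: query a random curve of degree at most $T$ through $X$.

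\begin{theorem}
\label{thm:private}
Let $d,T\ge1$ and $R\ge2$. Suppose that $\Fc$ has a $T$-private local recovery scheme on $A$ with $w$ workers and threshold $R$.
\begin{enumerate}
\item[(a)] If $w\ge2C(R,\epsilon)$, then $K_A\le2C(R,\epsilon)\,n^\epsilon$.
\item[(b)] If $\F$ is a prime field, $R\le(d+1)T$, and $w\ge2T\,4^{R^2}\lceil\log n\rceil^{R-1}$, then $K_A\le2T(1+\log n)^d$.
\item[(c)] Let $\F$ be a prime field, fix $d\ge2$ and $T$, and let $R=dT+1$. If $\log n/\log w\to\infty$ and $\log w/\log\log n\to\infty$, then
\[
K_A\le\frac{1+o(1)}{d!}\left(\frac{\log n}{\log w}\right)^d .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose positions $i_1,\ldots,i_T$ independently and uniformly. In each case, we will give subspaces $U_l(v)$ such that, for every $X\in A$ with $g(X)\ne0$, the sum $\Sigma=\sum_{l=1}^TU_l(Y_{i_l})$ contains $g(X)$ with probability at least $1-\delta$. By privacy, the distribution of $\Sigma$ does not depend on $X$. In expectation, $\Sigma$ then contains at least $(1-\delta)K_A$ out of $K_A$ independent columns from $A$. Therefore
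\begin{equation}
\label{eq:average}
(1-\delta)K_A\le\sum_{l=1}^T\max_v\dim U_l(v).
\end{equation}
For (a), take $U_1$ from Theorem~\ref{thm:anyfield}, take $U_l=0$ for $l>1$, and take $\delta=1/2$.

For the other parts, condition on the list of queries. It is an $R$-group for the span $Q$ of $g(X)$. Let $E$ be the span of the group, and put
\[
W_0=0,\qquad W_l=W_{l-1}+\bigl(E\cap U_l(Y_{i_l})\bigr).
\]
Suppose that $r_1+\cdots+r_T\ge R$ and that each $E\cap U_l(Y_{i_l})$ is $(W_{l-1},r_l)$-useful. Then $Q\subseteq W_T$ or $\dim W_T\ge R$. In the second case $W_T=E$ by \eqref{eq:span}, so in both cases $Q\subseteq W_T\subseteq\Sigma$. Since $i_l$ is independent of $W_{l-1}$, Theorem~\ref{thm:prime} bounds the probability that step $l$ fails.

For (b), let $j=\lceil\log n\rceil$ and $t=\min(d,R-1)$. Take $U_l=U^{j,t}$ and $r_l=t+1$ for every $l$. By Theorem~\ref{thm:prime}(a), we may take $\delta=T4^{R^2}j^{R-1}/w\le1/2$. Now \eqref{eq:average}, Lemma~\ref{lem:order}, and \eqref{eq:M} give the bound.

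For (c), write $m=\log n/\log w$ and set
\[
\theta=\max\Bigl\{m^{-1/d},\ \sqrt{\log\log n/\log w}\Bigr\},\qquad h=\lfloor w^\theta\rfloor,\qquad j=\lfloor w^{1-R\theta}\rfloor .
\]
Then $\theta\to0$ and $\theta\log w/\log\log n\to\infty$. Take $U_1=U^{j,d}+U^{h,d-1}$ with $r_1=d+1$. For $l>1$, take $U_l=U^{h,d-1}$ with $r_l=d$. The $r_l$ sum to $R$, and the two parts of Theorem~\ref{thm:prime} allow
\[
\delta=4^{R^2}\bigl(jh^{R-2}+Th^{R-1}\bigr)/w=o(1).
\]
By \eqref{eq:M}, $M_j\le(1+o(1))m$ and $M_h\le(1+o(1))m/\theta$. Since $(m/\theta)^{d-1}\le m^{d-1/d}$, inequality \eqref{eq:average} gives
\[
(1-o(1))K_A\le\binom{M_j+d}{d}+T\binom{M_h+d-1}{d-1}\le(1+o(1))\frac{m^d}{d!}.
\]
This proves (c).
\end{IEEEproof}

A smooth scheme for $k$ inputs becomes a $(k-1)$-private local recovery scheme on $\V$ when $X_2,\ldots,X_k$ are drawn at random. This yields a converse to the bound $(k-1)d+s+1$ of \cite[Thm.~2]{rrg}.

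\begin{corollary}
\label{cor:smooth}
Fix $k\ge2$ and $d\ge1$. Let $\Fc$ be a linear space of functions $\V\to\F_p$ that has a smooth scheme for $k$ inputs and $s$ stragglers with $w$ workers.
\begin{enumerate}
\item[(a)] If $w\le(k-1)(d+1)+s$ and $s\ge C\lceil\log n\rceil^{(k-1)(d+1)-1}$, for a suitable $C$ depending only on $k$ and $d$, then $\dim\Fc\le2(k-1)(1+\log n)^d$.
\item[(b)] Let $d\ge2$, $\V=\F_p^m$, and $w\le(k-1)d+s+1$. If $m\to\infty$, $m=p^{o(1)}$, and $s=p^{1-o(1)}$, then $\dim\Fc\le(1+o(1))\binom{m+d}{d}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:private}(b) and (c) with $T=k-1$, and with $R=(k-1)(d+1)$ and $R=(k-1)d+1$ respectively. In the second case, $\log n/\log w=(1+o(1))m$ and $\log\log n=o(\log w)$.
\end{IEEEproof}

The Reed-Muller class of Section~\ref{sec:rm} attains part (b) with $w=p-1$. With $p$ polylogarithmic in $n$, it attains part (a) up to a factor $O((\log\log n)^d)$.

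\subsection{A Constant Number of Stragglers Is Not Enough}

The factor $n^\epsilon$ in Theorem~\ref{thm:private}(a) cannot be replaced by any power of $\log n$. We show this with Efremenko's code \cite{efremenko}; only the choice of the queries is specific to our setting.

We use the following theorem of Grolmusz \cite{grolmusz}, in the form given in \cite{efremenko}. Let $\mu=p_1p_2$ be a product of two distinct primes. There is $c>0$ such that, for all large $N$, there are $B\ge\exp(c\log^2N/\log\log N)$ vectors $x_1,\ldots,x_B\in\mathbb Z_\mu^N$ with the following properties: $x_i\cdot x_i=0$, and for $i\ne l$ the product $x_i\cdot x_l$ is nonzero and is congruent to $0$ or $1$ modulo each of $p_1$ and $p_2$.

\begin{theorem}
For every $w\ge4$ there are a prime $p$ and a family of linear spaces of functions over $\F_p$, with $n\to\infty$, that have $1$-private local recovery schemes with $w$ workers and threshold $4$ on sets $A$ with $K_A=(\log n)^{\omega(1)}$.
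\end{theorem}

\begin{IEEEproof}
Choose distinct primes with $p_1p_2>w^3(p_1+p_2)$, a prime $p\equiv1\pmod\mu$, and $\zeta\in\F_p$ of multiplicative order $\mu$. Let $A=\{1,\ldots,B\}$ and $\V=A\sqcup\mathbb Z_\mu^N$. Extend each function on $A$ by $f(z)=\sum_lf(l)\zeta^{z\cdot x_l}$. The $x_l$ are distinct, so $\log n=\Theta(N)$ and $K_A=B=(\log n)^{\omega(1)}$.

Grouping the terms by the value of $x_i\cdot x_l$ gives, for $\tau\in\mathbb Z_\mu$,
\[
f(z+\tau x_i)=c_0+c_1\alpha^\tau+c_2\beta^\tau+c_3\alpha^\tau\beta^\tau,\qquad c_0=f(i)\zeta^{z\cdot x_i}.
\]
Here $c_0,\ldots,c_3$ do not depend on $\tau$, and $\alpha$ and $\beta$ are fixed elements of orders $p_1$ and $p_2$. The pairs $(\alpha^\tau,\beta^\tau)$ fill a $p_1\times p_2$ grid. A nonzero polynomial of degree at most one in each of two variables has at most $p_1+p_2$ zeros on this grid. We can therefore choose $\tau_1,\ldots,\tau_w$ greedily so that any four of the vectors $(1,\alpha^\tau,\beta^\tau,\alpha^\tau\beta^\tau)$ are independent, since each choice must avoid at most $w^3$ hyperplanes.

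On input $i$, choose $z$ uniformly and query $z+\tau_1x_i,\ldots,z+\tau_wx_i$. Each query is uniform on $\mathbb Z_\mu^N$. Any four answers determine $c_0$, and hence $f(i)$.
\end{IEEEproof}

\subsection{Byzantine Workers}

Suppose that a scheme tolerates $b$ byzantine workers in addition to $s$ stragglers. Two functions that differ at an input must then differ at more than $s+2b$ queries. Otherwise, the adversary could erase $s$ of these positions and make the remaining answers consistent with either function up to $b$ errors. The scheme therefore tolerates $s+2b$ stragglers, and all of our dimension bounds hold with $s+2b$ in place of $s$.

\section{Conclusion}

We have bounded the dimension of linear spaces of functions for which each straggler costs one worker. With enough stragglers, the dimension is at most $n^{1/k+\epsilon}$ up to a constant factor, whatever the fixed recovery threshold. For smooth schemes over prime fields, in the range of Corollary~\ref{cor:smooth}(b), no linear code improves on the Reed-Muller code by more than a factor $1+o(1)$.

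Three questions remain open. For $A=\V$, fixed $k$, polylogarithmic $s$, and schemes that are not smooth, there is a gap between the polylogarithmic dimension of Reed-Muller codes and Theorem~\ref{thm:exponent}; our matching example requires $A\ne\V$. Our sharper bounds are proved only over prime fields, since Lemma~\ref{lem:generic}(b) can fail in small characteristic. Finally, the method does not cover classes that are not linear spaces, or vector-valued classes other than Cartesian powers.

\end{document}
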